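\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cp}{\stackrel{P}{\longrightarrow}}
\newcommand{\cl}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1}.}

\title{Necessary and sufficient conditions for the Brownian limit
of the W2-CUSUM statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
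The W2-CUSUM test of Kouamo, Moulines and Roueff looks for a change in the spectrum of a time series through the partial sums of its squared wavelet coefficients. These authors showed that the sums, divided by a Bartlett estimator, converge to a Brownian motion when the series is Gaussian and its differences have a twice differentiable spectral density.

We determine exactly when this conclusion holds, for linear processes with four moments. Let $L(m)$ be the sum of the squared autocovariances of the wavelet coefficients up to lag $m$. With $N$ coefficients and bandwidth $q$, the conclusion holds if and only if $L(q)/L(N)\to1$. Some normalization, random or not, gives a Brownian limit if and only if $L$ is slowly varying, and one explicit estimator then always does.

For Gaussian processes we obtain the corresponding characterization at several scales and along arbitrary sequences of laws, with an estimator that has no bandwidth. We also show that the condition can be checked from the data. As a consequence, the Brownian critical values can be made valid for every Gaussian process with stationary differences, with no asymptotic loss of level or of local power where the Brownian limit holds.
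\end{abstract}

\section{Introduction}

Long-range dependence and structural change leave similar traces in a finite record; see \citet{DI} and \citet{MS}. A test for change should therefore be calibrated under weak assumptions on the dependence. \citet{IT} used cumulative sums of squares to detect a change of variance in independent data, and \citet{LP} treated short-memory moving averages. \citet{WBGP} applied the method to the wavelet coefficients of a long-memory series. \citet{KMR} took the correlation of these coefficients into account. Their Theorem~1 concerns a Gaussian process with generalized spectral density $f$ and a wavelet with $M$ vanishing moments. It states that, if $\lambda^{2M}f(\lambda)$ has a bounded second derivative, the partial sums of the centered squared coefficients, studentized by the Bartlett estimator, converge to a Brownian motion. Their Theorem~2 is the version for several scales.

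More is known when the normalization is deterministic. For Gaussian sequences, \citet{BM} obtained Brownian finite-dimensional limits when the sum of the squared covariances converges or varies slowly. \citet{NN} proved functional versions, whose moment assumptions have been weakened by \citet{MPZ} and \citet{BH}. \citet{NV} and \citet{Vi} gave necessary and sufficient conditions for the asymptotic normality of a single quadratic variation. Stronger dependence can lead to the Rosenblatt limit of \citet{Ta}. \citet{RT} proved the asymptotic normality of the scalogram of linear processes. Studentization is a separate difficulty. The usual consistency theorems for the Bartlett estimator assume summable covariances and a cumulant condition \citep{GKLT}. For general sequences, a long-run variance cannot be estimated uniformly well \citep{Po}, and equivariant consistent estimators can fail along sequences of models that satisfy the invariance principle \citep{Mu}. \citet{PP} study the consequences for the size of regression tests.

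The purpose of this paper is to find the exact range of validity of the studentized invariance principle. Theorem~\ref{th:single} replaces the Gaussian assumption of \citet{KMR} by linearity with four moments, and their smoothness assumption by a necessary and sufficient condition. It also shows that the Bartlett estimator can fail when the Brownian limit exists, and gives a corrected estimator which succeeds whenever any normalization does. Theorem~\ref{th:multi} treats several scales and Gaussian laws that change arbitrarily with the sample size. There the Brownian limit is equivalent to the convergence to zero of an observable quantity. We use this in Theorems~\ref{th:level} and~\ref{th:power} to obtain a test which is valid for all Gaussian laws, and is asymptotically equivalent to the test with known variance whenever the Brownian limit holds. To our knowledge, the necessity for random normalizations, the exact range of bandwidths, and the existence of an estimator covering the whole range are new.

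Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:asymptotic} gives the limit theorems, first for one scale and then for several. Section~\ref{sec:tests} deals with the level of the tests and Section~\ref{sec:power} with their power. Section~\ref{sec:examples} contains two examples.

\section{Wavelet coefficients of difference stationary processes}
\label{sec:setting}

\noindent\textbf{The wavelet setting.}
Let $\Delta$ be the difference operator. We take compactly supported functions $\phi,\psi$ satisfying the four conditions of \citet[Section~2]{KMR}, where $\psi$ has $M$ vanishing moments. Only one consequence of these conditions is needed \citep{MRT}: for each scale $j$ there is a finitely supported sequence $\tilde h_{j,\cdot}$ such that the wavelet coefficients of $X$ are
\begin{equation}\label{eq:filter}
W_{j,k}=\sum_l\tilde h_{j,2^jk-l}\,[\Delta^MX]_l .
\end{equation}
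A sample of size $n$ provides $n_j=\lfloor2^{-j}(n-T+1)-T+1\rfloor$ of them, numbered from $1$, where $T$ depends only on $\phi,\psi$. Under the null hypothesis $\Delta^MX$ is centered and stationary. We write $\gamma_j(h)=\Cov(W_{j,h},W_{j,0})$, and assume throughout that $\sigma_j^2=\gamma_j(0)>0$ at the scales considered.

\medskip\noindent\textbf{The partial sums.}
Consider the scales $J_1\le j\le J_2$. Put $d=J_2-J_1+1$ and $N=n_{J_2}\ge2$, and let
\[
Z_{j,k}=\big(W_{j,2^{J_2-j}(k-1)+u}\big)_{1\le u\le2^{J_2-j}},\qquad
Y_k=\big(|Z_{j,k}|^2\big)_{J_1\le j\le J_2}.
\]
By \eqref{eq:filter}, the sequences $(Z_{j,k})_k$ are jointly stationary. With $\mu=\E Y_1$, define
\[
S(t)=N^{-1/2}\sum_{1\le k\le Nt}(Y_k-\mu),\quad t\in[0,1],\qquad\Gamma_N=\Var\,S(1).
\]
We write $S[\Lambda]$ for the same sum over an interval $\Lambda\subset\{1,\dots,N\}$. For $d=1$, $S$ is the process of \citet{KMR}. For several fixed scales it differs from theirs by a bounded number of terms at each $t$, which is uniformly negligible.

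\medskip\noindent\textbf{Two estimators of $\Gamma_N$.}
With $w_q(h)=(1-|h|/(q+1))_+$, the Bartlett estimator is
\[
\hat\Gamma_q=\frac1N\sum_{k,l=1}^Nw_q(k-l)(Y_k-\bar Y)(Y_l-\bar Y)^T .
\]
Let $Y_k(u)=(Z_{j,k}^TZ_{j,k+u})_j$ if $k$ and $k+u$ lie in $\{1,\dots,N\}$, and $Y_k(u)=0$ otherwise. The vectors $\hat g(u)=N^{-1}\sum_kY_k(u)$ are the Fourier coefficients of $I=(I_j)_j$, where $I_j(\lambda)=N^{-1}|\sum_{k=1}^NZ_{j,k}\e^{-\ii k\lambda}|^2$. With $\omega(u)=4\sin^2(\pi u/N)$, we set
\begin{equation}\label{eq:star}
\hat\Gamma_\star=\sum_u\omega(u)\hat g(u)\hat g(u)^T
=\int_{-\pi}^{\pi}\big\{I(\lambda+\tfrac{2\pi}N)-I(\lambda)\big\}\big\{I(\lambda+\tfrac{2\pi}N)-I(\lambda)\big\}^T\frac{d\lambda}{2\pi}.
\end{equation}
The idea of estimating a quadratic spectral functional from the unsmoothed periodogram is not new. See \citet{DC}, and \citet{DKV} for the use of neighbouring ordinates.

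\medskip\noindent\textbf{Conventions and tools.}
$B$ is a standard Brownian motion in $\mathbb R^d$, and $\cl$ denotes weak convergence in the Skorokhod space. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_p$ is the norm of $L^p(d\lambda/2\pi)$. The inverse square root of a matrix that is not positive definite is taken to be $0$. We put $x_h=|h|/N$, and sums over lags run over $|h|<N$ unless stated otherwise. Three standard facts will be used.
\begin{itemize}
\item[(F1)] On Gaussian polynomials of bounded degree all $L^p$ norms, $p<\infty$, are equivalent, so convergence to zero in probability implies convergence in $L^2$. If $Z$ is Gaussian with covariance $\Sigma$, then $\Var\,F(Z)\le\|\Sigma\|\,\E|\nabla F(Z)|^2$. See \citet{NP}.
\item[(F2)] If partial sums $U_0=0,U_1,\dots,U_m$ satisfy $\E|U_k-U_l|^4\le a^2|k-l|^2$, then $\PP(\max_k|U_k|>x)\le Ca^2m^2x^{-4}$ \citep[Theorem~10.2]{Bi}.
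\item[(F3)] A nonnegative quadratic form $Q$ of a centered Gaussian vector, with $\E Q=1$, satisfies $\PP(Q\le x)\le\sqrt{\e x}$. Indeed $\E\e^{-sQ}\le(1+2s)^{-1/2}$, and one takes $s=1/(2x)$.
\end{itemize}

\section{Limit distribution of the studentized partial sums}
\label{sec:asymptotic}

\subsection{The case of one scale}

Fix a scale $j$, so that $d=1$, $N=n_j$, $Y_k=W_{j,k}^2$, and $\hat g$ is the sample autocovariance of the wavelet coefficients. Define
\[
L(m)=\sum_{|h|\le m}\gamma_j(h)^2,\qquad
\check\Gamma_q=\hat\Gamma_q+\hat\Gamma_\star-2\sum_hw_q(h)\hat g(h)^2 .
\]
The last two terms of $\check\Gamma_q$ estimate the part of the variance that the Bartlett window discards. The nondecreasing function $L$ is slowly varying if and only if $L(2m)/L(m)\to1$.

\begin{theorem}\label{th:single}
Let $[\Delta^MX]_t=\sum_{l\in\mathbb Z}a_{t-l}\xi_l$, where $\sum a_l^2<\infty$ and the $\xi_l$ are i.i.d.\ with $\E\xi_0=0$, $\E\xi_0^2=1$ and $1<\E\xi_0^4<\infty$. Let $q\to\infty$ and $q/N\to0$ as $n\to\infty$. Then
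\begin{equation}\label{eq:bartlett-iff}
\hat\Gamma_q^{-1/2}S\cl B\quad\text{if and only if}\quad L(q)/L(N)\to1 .
\end{equation}
Moreover, the following are equivalent.
\begin{itemize}
\item[(i)] $L$ is slowly varying.
\item[(ii)] For some random variables $M_n$, the finite-dimensional distributions of $M_nS$ converge to those of $B$.
\item[(iii)] $\check\Gamma_q/\Gamma_N\cp1$ and $\check\Gamma_q^{-1/2}S\cl B$.
\end{itemize}
\end{theorem}

\begin{remark}
Every centered stationary Gaussian process with a spectral density has the law of such a linear process. The smoothness assumption of \citet{KMR} makes $L$ bounded, so their invariance principle is a special case. The extension to linear processes is mentioned there without proof. By \eqref{eq:bartlett-iff}, their conclusion holds for \emph{all} admissible bandwidths if and only if $L$ is bounded, that is, if and only if the spectral density of $(W_{j,k})_k$ is square integrable. Indeed, if $L$ is unbounded, $q$ can grow so slowly that $L(q)/L(N)\to0$.
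\end{remark}

\begin{remark}
In (ii), $M_n$ may depend on the data in any way. Thus, when (i) fails, no kernel and no data-driven bandwidth can restore the limit.
\end{remark}

The proof uses the Gaussian result of the next subsection and is given in Section~\ref{sec:proof-single}.

\subsection{The case of several scales}

Let $\Delta^MX$ now be centered, stationary and Gaussian, with an arbitrary spectral measure. Then
\[
r_{jj'}(h):=\Cov(|Z_{j,h}|^2,|Z_{j',0}|^2)=2\big\|\E Z_{j,h}Z_{j',0}^T\big\|_F^2\ge0 .
\]
Put $v_j^2=(\Gamma_N)_{jj}$, $V=\mathrm{diag}(v_j)$ and $R=V^{-1}\Gamma_NV^{-1}$. For $1\le\ell\le N$ define
\begin{equation}\label{eq:delta}
\delta(\ell)=\frac1N+\max_{j,j'}\sum_h\min\Big(1,\frac{|h|}\ell\Big)(1-x_h)\frac{r_{jj'}(h)}{v_jv_{j'}},\qquad\delta=\delta(N).
\end{equation}
This measures the share of $\Gamma_N$ due to lags of order $\ell$ or more, and $\delta\le\delta(\ell)$. To define an empirical counterpart, let, for $p,p'\in\{0,1\}$ and with $0^0=1$,
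\[
H^{p,p'}=N^{-2}\sum_{u,k,l}\omega(u)^p\,\omega(k-l)^{p'}\,Y_k(u)Y_l(u)^T .
\]
Then $H^{1,0}=\hat\Gamma_\star$ and $H^{0,0}_{jj}=\hat v_j^2$, where $\hat v_j=\|I_j\|_2$. We set
\begin{equation}\label{eq:deltahat}
\hat\delta=1\wedge\max_{j,j'}\Big\{\frac{|H^{1,1}_{jj'}|}{\hat v_j\hat v_{j'}}+\frac{\|I_j\|_\infty}{\sqrt N\,\hat v_j}\Big\}.
\end{equation}

\begin{theorem}\label{th:multi}
Let $\Delta^MX$ be centered, stationary and Gaussian. Its law and the scales may depend on $n$. Assume that $d$ is fixed, $N\to\infty$, and the smallest eigenvalue of $R$ is bounded away from zero. The following are equivalent.
\begin{itemize}
\item[(i)] $\delta\to0$.
\item[(ii)] For some random $d\times d$ matrices $M_n$, the finite-dimensional distributions of $M_nS$ converge to those of $B$.
\item[(iii)] $\hat\Gamma_\star^{-1/2}\Gamma_N^{1/2}\cp\Id$ and $\hat\Gamma_\star^{-1/2}S\cl B$.
\item[(iv)] $\hat\delta\cp0$.
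\end{itemize}
Moreover, if $q/N\to0$, then $\hat\Gamma_q^{-1/2}S\cl B$ if and only if $\delta(q+1)\to0$.
\end{theorem}

\begin{remark}
The assumption on $R$ is void for $d=1$. It corresponds to the invertibility of the limiting covariance, which is implicit in Theorem~2 of \citet{KMR}. For a fixed law and fixed scales with $\sum_{h\in\mathbb Z}\gamma_j(h)^2<\infty$, the $r_{jj'}$ are summable by \eqref{eq:mass} below. Then $\delta(q+1)\to0$ whenever $q\to\infty$, by dominated convergence, and their multiple-scale limit follows with no smoothness assumption.
\end{remark}

\begin{remark}
The constants in Steps 1--3 and 6 below are absolute. These steps therefore also give $\sup_t|\hat\Gamma_q^{-1/2}S(t)-B(t)|\cp0$, for suitable versions of $B$, when $d$ grows, $R^{-1}$ stays bounded and $d^{36}\{\delta(q+1)+q/N\}\to0$.
\end{remark}

\begin{proof}
Steps 1--5 are finite-sample bounds, valid for every $N\ge2$ and with no assumption on $R$. In these steps we rescale each scale so that $v_j=1$, which changes neither $\delta$ nor $\hat\delta$. The constant $C$ depends at most on $d$. Step 6 proves sufficiency and Step 7 necessity.

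\step{1} \emph{Basic bounds.}
We have $\sum_h(1-x_h)r_{jj'}(h)=R_{jj'}\le1$, so $\delta\le1$. A sum of $2N$ consecutive values of $|Z_{j,k}|^2$ has variance at most $4N$. Hence $\sum_{|h|<2N}(2N-|h|)r_{jj'}(h)\le4N$, and since the terms are nonnegative,
\begin{equation}\label{eq:mass}
\sum_{|h|\le N}r_{jj'}(h)\le4 .
\end{equation}
Let $\Sigma_j$ be the covariance matrix of $(Z_{j,k})_{1\le k\le N}$ and $\rho=N^{-1/2}\max_j\|\Sigma_j\|$. As $2\|\Sigma_j\|_F^2=N$, we have $\rho\le1$. Split $\Sigma_j$ according to whether the block lag satisfies $x_h\le\sqrt\delta$ or not. By \eqref{eq:mass} and the Cauchy--Schwarz inequality, the first part has norm at most $\sum_{x_h\le\sqrt\delta}r_{jj}(h)^{1/2}\le C(N\sqrt\delta)^{1/2}$. By \eqref{eq:delta}, the second has squared Frobenius norm at most $N\sqrt\delta$. Therefore
\begin{equation}\label{eq:rho}
\rho\le C\delta^{1/4},\qquad\eps:=\max(\rho,\delta)^{1/9}\le\min(1,C\delta^{1/36}).
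\end{equation}
Express the coefficients as linear forms in a standard Gaussian vector $\zeta$. Then $S_j[\Lambda]=\zeta^TA_j[\Lambda]\zeta-\tr A_j[\Lambda]$, where $A_j[\Lambda]\succeq0$ is additive in $\Lambda$, and
\begin{equation}\label{eq:A}
\|A_j[\Lambda]\|\le\rho,\qquad2\|A_j[\Lambda]\|_F^2=\Var\,S_j[\Lambda]\le\min(1,4|\Lambda|/N).
\end{equation}

\step{2} \emph{Sums over blocks and the Bartlett estimator.}
Let $\Lambda$ run over a partition of $\{1,\dots,N\}$ into intervals of length at most $\ell$. We claim that
\begin{equation}\label{eq:blocks}
\Var\sum_\Lambda S_j[\Lambda]S_{j'}[\Lambda]\le C\ell/N .
\end{equation}
This variance is a sum over $\Lambda,\Lambda'$ of two products of covariances and a fourth cumulant. The covariances are nonnegative, at most $4\ell/N$, and sum to at most $1$. The products thus contribute at most $8\ell/N$.

The cumulant is $8$ times the sum, over the six cyclic orders, of the trace of the product of $A_j[\Lambda]$, $A_{j'}[\Lambda]$, $A_j[\Lambda']$ and $A_{j'}[\Lambda']$. Each cyclic order splits into two adjacent pairs, each containing one $\Lambda$ and one $\Lambda'$. By \eqref{eq:A}, $A_j[\Lambda]^2\preceq(2\ell/N)^{1/2}A_j[\Lambda]$. So, for any two scales,
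\[
\sum_{\Lambda,\Lambda'}\|A_j[\Lambda]A_{j'}[\Lambda']\|_F^2
=\tr\Big(\sum_\Lambda A_j[\Lambda]^2\sum_{\Lambda'}A_{j'}[\Lambda']^2\Big)\le\frac\ell N R_{jj'} .
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:blocks}.

Take $\ell=q+1\le N$, and consider the $\ell$ partitions induced by the shifts of a grid of mesh $\ell$. Two indices at distance $h$ share a block in a fraction $w_q(h)$ of them. Hence $\hat\Gamma_q$ is the average over these partitions of
\begin{equation}\label{eq:blockform}
\sum_\Lambda\Big(S[\Lambda]-\frac{|\Lambda|}NS(1)\Big)\Big(S[\Lambda]-\frac{|\Lambda|}NS(1)\Big)^T .
\end{equation}
Since $\sum_\Lambda(|\Lambda|/N)^2\le\ell/N$, dropping $S(1)$ changes each entry by at most $C(\ell/N)^{1/2}$ in $L^1$. Together with \eqref{eq:blocks}, this yields
\begin{equation}\label{eq:bartlett}
\E\Big|(\hat\Gamma_q-R)_{jj'}+\sum_h\min\Big(1,\frac{|h|}{q+1}\Big)(1-x_h)r_{jj'}(h)\Big|\le C\sqrt{\frac{q+1}N}.
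\end{equation}

\step{3} \emph{Coupling.}
We show that, on an extension of the probability space, there is a version of $B$ with
\begin{equation}\label{eq:coupling}
\PP\Big(\max_j\sup_t\big|S_j(t)-(R^{1/2}B(t))_j\big|>4\eps\Big)\le Cd\eps .
\end{equation}
The method is the usual Gaussian interpolation; see \citet[Chapter~6]{NP}.

Write $\Cov(S_j(s),S_{j'}(t))-(s\wedge t)R_{jj'}$ as a linear combination of the $r_{jj'}(h)$. The coefficient is at most $1/N$ in modulus at $h=0$, vanishes at $h=\pm N$, and is Lipschitz in $h$ with constant $2/N$. It is thus bounded by $1/N+4x_h(1-x_h)$. By \eqref{eq:mass}, the difference is at most $4\delta$ in modulus.

Let $m=\lceil\eps^{-5}\rceil$, which is at most $N$. Let $\mathbf s$ and $\mathbf b$ in $\mathbb R^{dm}$ collect the values of $S$ and of an independent copy of $R^{1/2}B$ at the times $1/m,\dots,1$. Write $\mathbf s_i=\zeta^TA_i\zeta-\tr A_i$. Gaussian integration by parts gives
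\[
\E[\mathbf s_iG(\mathbf s)]=\sum_{i'}\E[\tau_{ii'}\partial_{i'}G(\mathbf s)],\qquad\tau_{ii'}=2\zeta^TA_iA_{i'}\zeta ,
\]
for smooth $G$ with bounded derivatives. Here $\E\tau=\Var\,\mathbf s$ and $\Var\,\tau_{ii'}\le8\|A_iA_{i'}\|_F^2\le4\rho^2$. Hence $\E\|\tau-\Var\,\mathbf b\|_F\le Cdm\eps^9$.

Let $\eta=\eps^{3/2}$, and let $\zeta',\zeta''$ be further independent standard Gaussian vectors in $\mathbb R^{dm}$. For measurable $G$ with $|G|\le1$, put $G_\eta(x)=\E G(x+\eta\zeta')$. For any matrix $A$,
\[
|\langle\nabla^2G_\eta(x),A\rangle|=\eta^{-2}\big|\E[G(x+\eta\zeta')(\zeta'^TA\zeta'-\tr A)]\big|\le\sqrt2\,\eta^{-2}\|A\|_F .
\]
The derivative of $t\mapsto\E G_\eta(\sqrt t\,\mathbf s+\sqrt{1-t}\,\mathbf b)$ is $\frac12\E\langle\nabla^2G_\eta,\tau-\Var\,\mathbf b\rangle$, with the Hessian taken at the same point. So the total variation distance between $\mathbf s+\eta\zeta'$ and $\mathbf b+\eta\zeta''$ is at most $Cdm\eps^6\le Cd\eps$. Couple these two vectors maximally, and extend the coupling to the paths by conditional distributions.

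The probability that a coordinate of $\eta\zeta'$ or $\eta\zeta''$ exceeds $\eps$ in modulus is at most $4dm\,\e^{-1/(2\eps)}\le Cd\eps$. By \eqref{eq:A}, (F1) and (F2), the probability that a coordinate of either path moves by more than $\eps$ within a cell of the grid is at most $Cd/(m\eps^4)\le Cd\eps$. This proves \eqref{eq:coupling}.

\step{4} \emph{The statistics $H^{p,p'}$.}
Let $g(u)=(\E Z_{j,0}^TZ_{j,u})_j$ and $\nu_p(h)=N^{-2}\sum_u(N-|u|-|h|)_+\,\omega(u)^p$. Define
\[
\bar H^{p,p'}=\sum_u\omega(u)^p\nu_{p'}(u)\,g(u)g(u)^T+\frac12\sum_h\omega(h)^{p'}\nu_p(h)\,r(h).
\]
We show that
\begin{equation}\label{eq:H}
\E\|H^{p,p'}-\bar H^{p,p'}\|_F^2\le C\rho^2 .
\end{equation}

Denote by $Z^a_k$ the scalar coordinates of $(Z_{j,k})_j$. Put $\gamma^{ab}(h)=\E Z^a_hZ^b_0$, $D_a(\lambda)=N^{-1/2}\sum_{k=1}^NZ^a_k\e^{-\ii k\lambda}$ and $F_a=\E|D_a|^2$. Then $\|F_a\|_\infty\le\rho\sqrt N$, and $\|F_a\|_2\le1$ by Parseval's identity. The function $F^{ab}_m(\lambda)=\sum_{|h|<m}(1-|h|/m)\gamma^{ab}(h)\e^{-\ii h\lambda}$ is the covariance of the normalized Fourier transforms of length $m$. Cutting a transform of length $2N$ in two gives $|F^{ab}_{2N}|\le2(F_aF_b)^{1/2}$. Thus the de la Vall\'ee Poussin mean $\varphi^{ab}=2F^{ab}_{2N}-F^{ab}_N$ satisfies
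\begin{equation}\label{eq:VP}
|\varphi^{ab}|\le5(F_aF_b)^{1/2},\qquad\gamma^{ab}(h)=\int_{-\pi}^\pi\varphi^{ab}(\lambda)\e^{\ii h\lambda}\frac{d\lambda}{2\pi}\quad(|h|\le N).
\end{equation}
Expand $\omega$ into exponentials. Each entry of $H^{p,p'}$ becomes a combination, with bounded coefficients, of a bounded number of terms
\begin{equation}\label{eq:Theta}
\Theta=\int_{-\pi}^\pi D_a(\lambda+\theta_1)\overline{D_a(\lambda+\theta_2)}\;\overline{D_b(\lambda+\theta_3)}D_b(\lambda+\theta_4)\frac{d\lambda}{2\pi}.
\end{equation}
The four factors carry $Z^a_k$, $Z^a_{k+u}$, $Z^b_l$ and $Z^b_{l+u}$ respectively.

We first bound the variance. The derivative of $\Theta$ with respect to an observation, through one of the factors, has modulus $N^{-1/2}$ times that of a Fourier coefficient of the product of the other three. By the inequalities of Bessel and H\"older, $|\nabla\Theta|^2\le CN^{-1}(\|D_a\|_6^6+\|D_b\|_6^6)$. Also $\E\|D_a\|_6^6\le C\|F_a\|_3^3\le C\rho\sqrt N$. The covariance matrix of all the observations has norm at most $d\rho\sqrt N$. So (F1) gives $\Var\,\Theta\le C\rho^2$.

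For the mean we use Isserlis' formula. There are $(N-|u|-|h|)_+$ admissible pairs $(k,l)$ with $k-l=h$. Hence the pairings $(12)(34)$ and $(13)(24)$ contribute exactly $\bar H^{p,p'}$. For the remaining pairing, let $\mathcal D(\lambda)=|\sum_{k=1}^N\e^{\ii k\lambda}|$, which is at most $\min(N,\pi/|\lambda|)$ on $[-\pi,\pi]$. By \eqref{eq:VP},
\[
|\E D_a(\lambda)D_b(\lambda')|\le5\rho N^{-1/2}(\mathcal D*\mathcal D)(\lambda+\lambda') .
\]
Young's inequality gives $\|\mathcal D*\mathcal D\|_2\le\|\mathcal D\|_{4/3}^2\le C\sqrt N$. By the Cauchy--Schwarz inequality, the pairing $(14)(23)$ therefore contributes at most $C\rho^2$ to $|\E\Theta|$. This proves \eqref{eq:H}.

We now evaluate $\bar H^{1,0}$ and $\bar H^{1,1}$. We have $g_j(u)^2\le Cr_{jj}(u)$ and $0\le\nu_p\le2$, and $\omega(h)$ lies between two constant multiples of $x_h^2(1-x_h)^2$. Moreover $\nu_1(0)=2$, $\nu_1(\pm N)=0$, and $\nu_1$ is Lipschitz with constant $4/N$. Hence $|\nu_1(h)/2-(1-x_h)|\le6x_h(1-x_h)$. It follows that $\|\bar H^{1,0}-R\|+\|\bar H^{1,1}\|\le C\delta$, and so
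\begin{equation}\label{eq:consistent}
\E\|\hat\Gamma_\star-R\|+\E\|H^{1,1}\|\le C\eps^9 .
\end{equation}
In the other direction, keep only $1\le u\le(N-|h|)/2$ in $\nu_1(h)$. This gives $\nu_1(h)\ge(1-x_h)^4/C$ for $|h|\le N-2$. Thus $x_h^6(1-x_h)^6\le C\omega(h)\nu_1(h)+N^{-6}$ for all $|h|<N$. The entries of $g(u)g(u)^T$ have a nonnegative sum, and those of $r(h)$ are nonnegative. Summing the entries of $\bar H^{1,1}$, and using H\"older's inequality with \eqref{eq:mass}, we get
\begin{equation}\label{eq:lowerH}
\delta^6\le C\big(N^{-6}+\|\bar H^{1,1}\|\big).
\end{equation}

\step{5} \emph{Comparison of $\hat\delta$ with $\delta$.}
Let $\bar I_j=\E I_j$. It is the sum of the $F_a$ at scale $j$, so $\bar I_j^2\ge\sum_{a,b}|F_N^{ab}|^2$, with $a,b$ at that scale. By \eqref{eq:mass} and the Cauchy--Schwarz inequality,
\[
\|\bar I_j\|_2^2\ge\frac12\sum_h(1-x_h)^2r_{jj}(h)\ge\frac18 .
\]
Hence $1/8\le\E\hat v_j^2\le3\|\bar I_j\|_2^2\le C$. Also $\hat v_j\ge\langle I_j,\bar I_j\rangle/\|\bar I_j\|_2$, which is a nonnegative quadratic form with mean $\|\bar I_j\|_2$. By (F3) and \eqref{eq:H},
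\begin{equation}\label{eq:vhat}
\PP(\hat v_j\le y^2)\le Cy\quad(y>0),\qquad\PP(\hat v_j^2\le1/16)\le C\rho^2 .
\end{equation}
The trigonometric polynomial $I_j^2$ has fewer than $4N$ terms, so $\E\|I_j\|_\infty^4\le4N\E\|I_j\|_4^4\le CN^2\rho^2$. With \eqref{eq:rho}, \eqref{eq:consistent} and \eqref{eq:vhat}, this gives $\hat\delta=O_P(\delta^{1/8})$. So (i) implies (iv).

The converse follows from the bound
\begin{equation}\label{eq:certificate}
\PP\big(\hat\delta<y^3\eps^{54}/C\big)\le Cy,\qquad0<y\le1,
\end{equation}
which we now prove. By \eqref{eq:VP}, the covariance matrix of $(Z^a_k)_{k\le N}$ has norm at most $5\|F_a\|_\infty$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence $\bar I_j(\lambda)\ge\rho\sqrt N/C$ for some $j$ and $\lambda$. By (F3), Markov's inequality and \eqref{eq:H}, with probability at least $1-Cy$,
\[
\max_j\|I_j\|_\infty\ge y^2\rho\sqrt N,\qquad\max_j\hat v_j^2\le1/y,\qquad\|H^{1,1}-\bar H^{1,1}\|\le\rho y^{-1/2}.
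\]
On this event, unless $\hat\delta=1$, we have $\rho\le y^{-5/2}\hat\delta$ and then $\|\bar H^{1,1}\|\le Cy^{-3}\hat\delta$. Also $\hat\delta\ge N^{-1/2}$, since $\|I_j\|_\infty\ge\hat v_j$. So \eqref{eq:lowerH} gives $\max(\rho,\delta)^6\le Cy^{-3}\hat\delta$. This is also true if $\hat\delta=1$, and \eqref{eq:certificate} follows.

\step{6} \emph{Sufficiency.}
Return to the original scaling and let $\delta\to0$. The matrix $O=\Gamma_N^{-1/2}VR^{1/2}$ is orthogonal and deterministic, and $\Gamma_N^{-1/2}S=OR^{-1/2}V^{-1}S$. By \eqref{eq:coupling}, $\Gamma_N^{-1/2}S-OB\cp0$ uniformly in $t$. In view of \eqref{eq:bartlett} and \eqref{eq:consistent}, it remains to check that, for any symmetric estimator $\hat\Gamma$,
\begin{equation}\label{eq:sqrt}
\|V^{-1}\hat\Gamma V^{-1}-R\|_F\cp0\quad\Longrightarrow\quad\|\hat\Gamma^{-1/2}\Gamma_N^{1/2}-\Id\|_F\cp0 .
\end{equation}
This is a relative perturbation bound of the kind given by \citet{Ma}, and we include the argument. The left side implies that $E=\Gamma_N^{-1/2}\hat\Gamma\Gamma_N^{-1/2}-\Id$ satisfies $\|E\|_F\cp0$. Suppose $\|E\|<1$ and let $G=\hat\Gamma^{-1/2}\Gamma_N^{1/2}$. Use an eigenbasis of $\hat\Gamma$ on the left and one of $\Gamma_N$ on the right. The entries of $G-\Id$ and of $G-G^{-T}$ then have the forms $(s-1)o$ and $(s-1/s)o$, with the same $s>0$ and $o$. Since $|s-1|\le|s-1/s|$,
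\[
\|G-\Id\|_F\le\|G-G^{-T}\|_F=\|GE\|_F\le(1-\|E\|)^{-1/2}\|E\|_F .
\]
Thus (i) implies (iii), and $\delta(q+1)\to0$ implies the limit with $\hat\Gamma_q$. Clearly (iii) implies (ii).

\step{7} \emph{Necessity.}
Assume (ii), and normalize again to $v_j=1$ by absorbing $V$ into $M_n$. We prove that
\begin{equation}\label{eq:necessary}
\delta\to0\quad\text{and}\quad(M_n^TM_n)^{-1}-R\cp0 .
\end{equation}
It suffices to do so along a further subsequence of any subsequence.

For a path $x$, let $Q_m(x)$ be the sum of the outer squares of its $m$ increments on the grid of mesh $1/m$. The sequence $Q_d(S)$ is tight, and $M_nQ_d(S)M_n^T$ converges in law to $Q_d(B)$, which is almost surely invertible. So $M_n$ is invertible with probability tending to one, and $M_n^{-1}$ is tight. Along a subsequence, $(M_n^{-1},M_nS)$ converges in law, at rational times, to a pair $(U,B)$. Hence
\begin{equation}\label{eq:UB}
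S\ \text{converges in law to}\ UB\ \text{at rational times}.
\end{equation}
The matrix $U$ may depend on $B$. We may also assume that $R\to R_\infty$ and that $\E Q_m(S)\to\Xi_m$ for each $m$. We now deduce from \eqref{eq:UB} alone that $UU^T=R_\infty$ and $\delta\to0$.

By \eqref{eq:blocks} and Fatou's lemma, $\E\|UQ_m(B)U^T-\Xi_m\|_F^2\le C/m$. Since $Q_m(B)\cp\Id$ as $m\to\infty$, the matrix $UU^T$ is almost surely equal to the deterministic limit $\Xi=\lim_m\Xi_m$.

By (F1), all moments of $S(1)$ converge. So $UB(1)$ has the invertible covariance $R_\infty$, which forces $\Xi$ to be invertible. Then $\Xi^{-1/2}U$ is orthogonal, and $|\Xi^{-1/2}S(1)|^2$ converges to a $\chi^2_d$ variable, with its moments. Put $\Upsilon=\Xi^{-1/2}R_\infty\Xi^{-1/2}$. The mean gives $\tr\Upsilon=d$. For Gaussian quadratic forms $F,F'$ with symmetric matrices $A,A'$, the cumulant of $(F,F,F',F')$ is $32\|AA'\|_F^2+16\tr(AA'AA')\ge0$. The variance therefore gives $2d\ge2\|\Upsilon\|_F^2$. Hence $\|\Upsilon-\Id\|_F^2\le0$, that is, $\Xi=R_\infty$.

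Finally, two indices in the same cell of the grid are at distance at most $N/m$, and all the $r_{jj'}(h)$ are nonnegative. Therefore
\[
\delta\le\frac1N+\frac1m+\max_{j,j'}\big(R-\E Q_m(S)\big)_{jj'} .
\]
Letting $n$ and then $m$ tend to infinity proves \eqref{eq:necessary}. So (ii) implies (i). If the limit holds with the Bartlett estimator, \eqref{eq:necessary} says that $V^{-1}\hat\Gamma_qV^{-1}-R\cp0$. Then \eqref{eq:bartlett} gives $\delta(q+1)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:single}}
\label{sec:proof-single}

By \eqref{eq:filter}, $W_{j,k}=\sum_lb_{2^jk-l}\xi_l$ with $b\in\ell^2$. Call \emph{Gaussian version} the process obtained by replacing $\xi$ with a standard Gaussian sequence $\zeta$. In this proof $\delta(\ell)$ and $v^2=v_N^2=2\sum_h(1-x_h)\gamma_j(h)^2\ge2\sigma_j^4$ refer to the Gaussian version. Constants may depend on $b$ and on $\E\xi_0^4$.

\step{1} \emph{The index in terms of $L$.}
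By \eqref{eq:mass}, $v_N^2\le2L(N)\le4v_N^2$. By the triangle inequality, $v_{kN}^2\le kv_N^2$. For $N=4m$, the lags $m<|h|\le2m$ thus give $\delta\ge\frac3{64}\{L(2m)/L(m)-1\}$. For $0<\eta<1$ and $q<N/2$, the definition \eqref{eq:delta} also gives
\[
\delta(\ell)\le\frac1N+4\Big\{\eta+1-\frac{L(\eta\ell)}{L(N)}\Big\},\qquad
\delta(q+1)\ge\frac{L(N/2)-L(q)}{2L(N)} .
\]
Note that $N$ takes every large integer value, and that $L(q)/L(N)\to1$ implies slow variation. Hence $\delta\to0$ if and only if $L$ is slowly varying, and $\delta(q+1)\to0$ if and only if $L(q)/L(N)\to1$.

\step{2} \emph{Comparison with the Gaussian version.}
Let $P$ be a polynomial of degree at most $4$, and of degree at most $2$ in each variable. Then
\begin{equation}\label{eq:compare}
\E P(\xi)=\E P(\zeta),\qquad\E P(\xi)^2\le C\,\E P(\zeta)^2 .
\end{equation}
To see this, expand $P$ in products of the functions $x_l$ and $x_l^2-1$, and group the terms by the set of variables involved. Distinct groups are orthogonal under both laws. The covariance matrix of $(\xi_0,\xi_0^2-1)$ is at most $C$ times its Gaussian counterpart $\mathrm{diag}(1,2)$. Taking at most four tensor powers gives \eqref{eq:compare}. By truncation of $b$, it extends to the series below. With (F1), it shows that $P_n(\zeta)\cp0$ implies $P_n(\xi)\cp0$ for such polynomials.

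Write $S=S^\circ+S^\bullet$, where $S^\circ$ contains the products $\xi_l\xi_{l'}$ with $l\ne l'$, and
\[
S^\bullet(t)=\sum_sb_s^2\;N^{-1/2}\sum_{k\le Nt}(\xi^2_{2^jk-s}-1).
\]
The inequalities of Minkowski and Doob give
\begin{equation}\label{eq:diag}
\E\sup_tS^\bullet(t)^2\le C,\qquad\E S^\bullet[\Lambda]^2\le C|\Lambda|/N .
\end{equation}
The same bound for the tail in $s$, with Donsker's theorem for each $s$, shows that $S^\bullet$ is tight with continuous limits. By \eqref{eq:compare}, (F1) and \eqref{eq:A}, $\E S^\circ[\Lambda]^4\le Cv^4(|\Lambda|/N)^2$. By (F2), $S^\circ/v$ is then tight with continuous limits, and so is $S/v$. The two parts of $S(1)$ are uncorrelated, and only the variance of $S^\bullet(1)$ depends on the law of $\xi_0$, through the factor $\E\xi_0^4-1>0$. Hence $\Gamma_N\ge v^2/C$ and $|\Gamma_N-v^2|\le C$.

\step{3} \emph{The correction terms.}
Put $\bar\Gamma_q=2\sum_hw_q(h)(1-x_h)\gamma_j(h)^2=v^2\{1+1/N-\delta(q+1)\}$. We show that
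\begin{equation}\label{eq:correction}
2\sum_hw_q(h)\hat g(h)^2=\bar\Gamma_q+o_P(v^2),\qquad\text{and}\qquad\hat\Gamma_\star/v^2\cp1\ \text{ if }\delta\to0 .
\end{equation}
By \eqref{eq:compare} and Isserlis' formula, $\Var\,\hat g(h)\le CL(2N)/N\le Cv^2/N$. So $\sum_{|h|\le q}\Var\,\hat g(h)=o(v^2)$. As $\E\hat g(h)=(1-x_h)\gamma_j(h)$ and $q/N\to0$, the first claim follows.

For the second, let $\beta_l(\lambda)=\sum_{k=1}^Nb_{2^jk-l}\e^{-\ii k\lambda}$. The centered diagonal part of the periodogram is $I^\bullet=N^{-1}\sum_l|\beta_l|^2(\xi_l^2-1)$. Since $b\in\ell^2$, we have $\sup_l\|\beta_l\|_\infty=o(\sqrt N)$. Also $\sum_l\|\beta_l\|_2^2=N\sigma_j^2$. Hence
\[
\E\|I^\bullet\|_2^2\le CN^{-2}\sum_l\|\beta_l\|_4^4\to0 .
\]
By \eqref{eq:star}, replacing $I$ with $I-I^\bullet$ changes $\hat\Gamma_\star^{1/2}$ by at most $2\|I^\bullet\|_2$. This is negligible under both laws. The modified estimator is a polynomial to which Step 2 applies. So the claim follows from \eqref{eq:consistent} for the Gaussian version.

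\step{4} \emph{Bounded $L$.}
Here (i) holds and $L(q)/L(N)\to1$, so we must prove both limits. The spectral density of $(W_{j,k})_k$ is square integrable. It is a finite sum of aliased copies of $|\hat b|^2$, where $\hat b$ is the Fourier series of $b$. Thus $\hat b\in L^4$. If $U_k$ and $U'_k$ are built like $W_{j,k}$ from filters $u$ and $u'$, the fourth moment formula and Parseval's identity give
\[
\sum_{h\in\mathbb Z}|\Cov(U_0U_0',U_hU_h')|\le C\|\hat u\|_4^2\|\hat u'\|_4^2 .
\]
In particular $\Gamma_N$ converges, and its limit is positive by Step 2.

Approximate $\hat b$ in $L^4$ by a trigonometric polynomial, with corresponding process $W'$. Apply the last bound to $(W-W')(W+W')$, and then truncate $W_k'^2$ at a high level. For each $\eta>0$ we obtain a bounded, finitely dependent, stationary sequence $Y'$ such that the autocovariances of $Y-Y'$ have absolute sum at most $\eta$. The invariance principle and the consistency of the Bartlett estimator are classical for $Y'$. Passing from $Y'$ to $Y$ changes $S(t)$ by at most $\sqrt\eta$ in $L^2$. By \eqref{eq:blockform}, $\hat\Gamma_q^{1/2}$ is a seminorm of the sequence, and it changes by at most $2\sqrt\eta$ in $L^2$.

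Letting $\eta\to0$ and using tightness gives $\Gamma_N^{-1/2}S\cl B$ and $\hat\Gamma_q/\Gamma_N\cp1$. Finally, $\check\Gamma_q-\hat\Gamma_q\cp0$ by \eqref{eq:correction}.

\step{5} \emph{Unbounded $L$.}
Now $v\to\infty$, so $\Gamma_N/v^2\to1$. By \eqref{eq:diag} and \eqref{eq:blockform}, the contribution of $S^\bullet$ to $S/v$ and to $\hat\Gamma_q^{1/2}/v$ is negligible under both laws. Step 2 then transfers \eqref{eq:bartlett} from the Gaussian version:
\begin{equation}\label{eq:bartlett-linear}
\hat\Gamma_q=\bar\Gamma_q+o_P(v^2).
\end{equation}

Next we use the invariance principle for multilinear forms \citep{Ro,MOO}. It states that, if $Q(x)=\sum_{l\ne l'}c_{ll'}x_lx_{l'}$ with $c$ symmetric and $\sum c_{ll'}^2$ bounded, and $G$ has a bounded third derivative, then
\[
|\E G(Q(\xi))-\E G(Q(\zeta))|\le C\|G'''\|_\infty\sup_l\Big(\sum_{l'}c_{ll'}^2\Big)^{1/2}.
\]
The matrix $A\succeq0$ of the quadratic form $S(t)/v$ satisfies $\|A\|\le1$ and $A_{ll}\le\sigma_j^2/(v\sqrt N)$. So $\sum_{l'}A_{ll'}^2\le\|A\|A_{ll}\le N^{-1/2}$. Applying the bound to characteristic functions of linear combinations, we see that $S/v$ and its Gaussian version have the same finite-dimensional limits along every subsequence.

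If $\delta\to0$, then \eqref{eq:coupling} and tightness give $S/v\cl B$. By \eqref{eq:correction} and \eqref{eq:bartlett-linear}, (iii) follows. The limit with $\hat\Gamma_q$ also follows if $\delta(q+1)\to0$.

Conversely, assume (ii). The opening argument of Step 7 of the previous proof uses only tightness, and gives \eqref{eq:UB} for $S/v$. So \eqref{eq:UB} holds for the Gaussian version too. The rest of that step yields $\delta\to0$ and $M_n^2v^2\cp1$. When $M_n=\hat\Gamma_q^{-1/2}$, \eqref{eq:bartlett-linear} then gives $\delta(q+1)\to0$. With Step 1, this completes the proof.\qed

\section{Test statistics and their level}
\label{sec:tests}

Since $\hat\delta$ detects the failure of the Brownian limit, it can be used to enlarge the variance estimator only when this is needed. For a constant $K\ge1$, put
\[
\tilde\Gamma=\hat\Gamma_\star+K\,\hat\delta^{1/100}\,\mathrm{diag}(\hat v_j^2),\qquad
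\bar S(t)=N^{-1/2}\Big(\sum_{k\le Nt}Y_k-Nt\mu\Big).
\]
Let $\Phi$ be one of the seminorms
\[
\Phi_1(x)=\sup_t|x(t)-tx(1)|,\quad\Phi_2(x)=\Big(\int_0^1|x(t)-tx(1)|^2dt\Big)^{1/2},\quad\Phi_3(x)=|x(1)| ,
\]
and define $c_\alpha$ by $\PP(\Phi(B)>c_\alpha)=\alpha$. For $\Phi_1$ and $\Phi_2$, the quantity $\Phi(\tilde\Gamma^{-1/2}\bar S)^2$ does not involve $\mu$. It is the KSM or CVM statistic of \citet{KMR} with $\tilde\Gamma$ in place of $\hat\Gamma_q$, and the critical values are unchanged. The choice $\Phi_3$ gives a confidence ellipsoid for the wavelet variances.

\begin{theorem}\label{th:level}
For each $\alpha\in(0,1)$ and $d\ge1$ there is a finite $K(\alpha,d)$ such that, for $K\ge K(\alpha,d)$,
\begin{equation}\label{eq:level}
\PP\big(\Phi(\tilde\Gamma^{-1/2}\bar S)>c_\alpha\big)\le\alpha
\end{equation}
for every $N\ge2$, every range of $d$ scales and every centered stationary Gaussian law of $\Delta^MX$. Under the equivalent conditions of Theorem~\ref{th:multi}, $\tilde\Gamma^{-1/2}\bar S\cl B$ for every fixed $K$, and the probability in \eqref{eq:level} tends to $\alpha$.
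\end{theorem}

\begin{remark}
We have not computed $K(\alpha,d)$ or optimized the exponent $1/100$, and the test may be very conservative in moderate samples. Any choice $K=K_n\to\infty$ gives \eqref{eq:level} for all large $n$, uniformly over the laws.
\end{remark}

\begin{proof}
The statistic is unchanged when the scales are rescaled, so take $v_j=1$. Then $|\mu|\le C$ and $\sup_t|\bar S-S|\le CN^{-1/2}\le C\eps$. The last assertion follows from Theorem~\ref{th:multi} and \eqref{eq:sqrt}.

We prove \eqref{eq:level}, with constants depending only on $\alpha$ and $d$. Gaussian measures are log-concave \citep{Bo}, so $s\mapsto\log\PP(\Phi(B)\le s)$ is concave. It increases to $0$, so its value at $2c_\alpha$ exceeds its value at $c_\alpha$. Comparison with the chord gives
\begin{equation}\label{eq:gain}
\PP\big(\Phi(B)>(1+x)c_\alpha\big)\le\alpha-x/C,\qquad0\le x\le1 .
\end{equation}

Suppose first that $\eps\le\eps_0$, where $\eps_0=\eps_0(\alpha,d)$ is small, and put $\eta=\eps^{3/5}$. Apply \eqref{eq:coupling}, \eqref{eq:consistent}, \eqref{eq:vhat}, and \eqref{eq:certificate} with $y=\eps$. Outside an event of probability at most $C\eps$,
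\[
\sup_t|\bar S-R^{1/2}B|\le C\eps,\quad\|\hat\Gamma_\star-R\|\le\eps,\quad\min_j\hat v_j^2\ge\tfrac1{16},\quad\hat\delta\ge\eps^{57}/C .
\]
Since $57/100<3/5$, these bounds imply $\tilde\Gamma\succeq R+\eta\,\Id\succeq(1+\eta/d)R$ when $\eps_0$ is small. As $\Phi(Ax)\le\|A\|\Phi(x)$ and $\Phi(x)\le2\sup_t|x(t)|$, we get
\[
\Phi(\tilde\Gamma^{-1/2}\bar S)\le(1+\eta/d)^{-1/2}\Phi(B)+C\eps\eta^{-1/2}.
\]
Now $\eps\eta^{-1/2}=\eta\,\eps^{1/10}$. So, for small $\eps_0$, rejection implies $\Phi(B)>(1+\eta/(3d))c_\alpha$. By \eqref{eq:gain}, the probability of rejection is at most $\alpha-\eta/C+C\eps$. This is at most $\alpha$ once $\eps_0$ is small enough, for every $K\ge1$.

Suppose next that $\eps>\eps_0$. By (F2), \eqref{eq:vhat} and \eqref{eq:certificate}, with probability at least $1-Cy$,
\[
\sup_t|\bar S|\le1/y,\qquad\min_j\hat v_j\ge y^2,\qquad\hat\delta\ge y^3\eps_0^{54}/C .
\]
Fix $y$ with $Cy\le\alpha$. On this event the statistic is at most $C'K^{-1/2}$, where $C'$ depends only on $\alpha$ and $d$. This is less than $c_\alpha$ for large $K$.
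\end{proof}

\section{Power of the modified statistics}
\label{sec:power}

In this section the scales and $K$ are fixed, and $\Phi$ is $\Phi_1$ or $\Phi_2$. Let $U^{(1)}$ and $U^{(2)}$ be fixed centered stationary Gaussian processes, with arbitrary dependence between them. A second subscript $1$ or $2$ marks a quantity computed when $\Delta^MX$ is the corresponding process.

\begin{theorem}\label{th:power}
(a) Let $[\Delta^MX]_t$ equal $U^{(1)}_t$ for $t\le\kappa n$ and $U^{(2)}_t$ otherwise, where $0<\kappa<1$. Assume that both processes have spectral densities and that $\sigma^2_{j;1}\ne\sigma^2_{j;2}$ for some $j\in\{J_1,\dots,J_2\}$. Then, with $\bar v^2=v_{j;1}^2+v_{j;2}^2$,
\[
\Phi(\tilde\Gamma^{-1/2}\bar S)^{-2}=O_P(\bar v^2/N)=o_P(1).
\]
(b) Let $[\Delta^MX]_t=U^{(1)}_t+n^{-1/2}U'_{t,n}$ with $\sup_{t,n}\E U'^2_{t,n}<\infty$. Assume that $U^{(1)}$ satisfies the equivalent conditions of Theorem~\ref{th:multi}. Then
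\[
\Phi(\tilde\Gamma^{-1/2}\bar S)-\Phi(\Gamma_{N;1}^{-1/2}\bar S)\cp0 .
\]
\end{theorem}

\begin{remark}
When the wavelet spectral densities are square integrable, $\bar v$ is bounded, and the squared statistic in (a) grows at least like $N$. The rate in Theorems~3 and~4 of \citet{KMR} is $N/q$. Part (b) covers abrupt, gradual and multiple changes. It shows that \eqref{eq:level} costs no local power compared with knowing the variance.
\end{remark}

\begin{proof}
(a) By the Riemann--Lebesgue lemma, $\bar v^2=o(N)$. By \eqref{eq:filter}, $Z_{j,k}$ equals $Z_{j,k;1}$ for $k\le\kappa N-C$ and $Z_{j,k;2}$ for $k\ge\kappa N+C$. The remaining vectors are $O_P(1)$. Hence
\[
\bar S_j(t)-t\bar S_j(1)=\sqrt N\,2^{J_2-j}(\sigma_{j;1}^2-\sigma_{j;2}^2)(t\wedge\kappa-t\kappa)+e(t),
\]
where $\int_0^1e^2=O_P(\bar v^2)$ by \eqref{eq:A}.

Next, $\hat v_j^{1/2}=\|I_j^{1/2}\|_4$ is a seminorm of the data. Split the data into the two stationary stretches and the remainder, each padded with zeros. For a stretch, $\E\|I_j\|_2^2\le3\|\E I_j\|_2^2\le C\bar v^2$. The remainder has seminorm $O_P(N^{-1/2})$. Thus $\tilde\Gamma_{jj}\le(4+K)\hat v_j^2=O_P(\bar v^2)$. The claim follows from $x^T\tilde\Gamma^{-1}x\ge x_j^2/\tilde\Gamma_{jj}$ and $\Phi_1\ge\Phi_2$.

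(b) The perturbations $e_{j,k}=Z_{j,k}-Z_{j,k;1}$ satisfy $\sum_{k\le N}|e_{j,k}|^2=O_P(1)$. By the Cauchy--Schwarz inequality they change $\bar S$ by $O_P(1)$, uniformly in $t$. Their normalized Fourier transforms are $O_P(N^{-1/2})$ in $L^2$ and $O_P(1)$ in $L^\infty$, hence $O_P(N^{-1/4})$ in $L^4$.

The $v_{j;1}$ are bounded below, so these orders persist after rescaling to $v_{j;1}=1$. The unperturbed transforms are then $O_P(1)$ in $L^4$. By H\"older's inequality, each term \eqref{eq:Theta} changes by $o_P(1)$. Moreover $\|I_j\|_\infty$ remains $o_P(\sqrt N)$. Therefore $\hat\delta\cp0$ and $\tilde\Gamma-R\cp0$ still hold, with $R$ computed under $U^{(1)}$. Since $\Phi(\Gamma_{N;1}^{-1/2}\bar S)=O_P(1)$, \eqref{eq:sqrt} concludes the proof.
\end{proof}

\section{Two examples}
\label{sec:examples}

\noindent\textbf{A spectral pole.}
Let $\Delta^MX$ be Gaussian with autocovariance $(1+|t|)^{-a}\cos(\lambda_0t)$, where $0<a<1$. Its spectral density is unbounded at $\pm\lambda_0$, so the theorems of \citet{KMR} do not apply. Suppose that the transfer function $\tilde H_j$ of $\tilde h_{j,\cdot}$ does not vanish at $\lambda_0$. By \eqref{eq:filter},
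\[
\gamma_j(h)=|\tilde H_j(\lambda_0)|^2(2^jh)^{-a}\cos(2^j\lambda_0h)+O(h^{-a-1}),\qquad h\to\infty .
\]
\begin{itemize}
\item If $a>1/2$, then $L$ is bounded and every admissible bandwidth works.
\item If $a=1/2$, then $L(m)$ is asymptotic to a multiple of $\log m$. For $q\sim N^\beta$ with $0<\beta<1$, \eqref{eq:bartlett} gives $\hat\Gamma_q/\Gamma_N\cp\beta$, so $\hat\Gamma_q^{-1/2}S\cl\beta^{-1/2}B$. With $\beta=1/3$, the KSM test of nominal level $0.05$ has asymptotic level $\PP(\Phi_1(B)>1.358/\sqrt3)\approx0.57$. With $\hat\Gamma_\star$, $\check\Gamma_q$ or $\tilde\Gamma$, its asymptotic level is $0.05$.
\item If $a<1/2$, then $L(m)$ is of order $m^{1-2a}$ and no normalization gives a Brownian limit. The test of Theorem~\ref{th:level} keeps its level, and it is consistent by Theorem~\ref{th:power}(a).
\end{itemize}

\noindent\textbf{The role of the Gaussian assumption.}
Theorem~\ref{th:level} cannot extend to all stationary processes. Let $s$ have period $2n$, and equal $1$ on one half of the period and $2$ on the other. Let $\tau$ be uniform on $\{1,\dots,2n\}$ and independent of a Gaussian white noise $\zeta$. Then $[\Delta^MX]_t=s_{t+\tau}\zeta_t$ is a strictly stationary white noise. Given $\tau$, it is Gaussian with at most one change of variance in the sample. So any test of level $\alpha$ over all stationary laws has average power at most $\alpha$ against these changes.

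\begin{thebibliography}{99}\small
\bibitem[Ben Hariz(2026)]{BH} S. Ben Hariz. A functional Breuer--Major theorem under finite variance, with application to the $R/S$ test for long memory. arXiv:2611.26793, 2026.
\bibitem[Billingsley(1999)]{Bi} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
\bibitem[Borell(1974)]{Bo} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem[Breuer and Major(1983)]{BM} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 1983.
\bibitem[Deo and Chen(2000)]{DC} R. Deo and W. Chen. On the integral of the squared periodogram. \emph{Stochastic Process. Appl.} 85, 2000.
\bibitem[Dette et al.(2011)]{DKV} H. Dette, T. Kinsvater and M. Vetter. Testing non-parametric hypotheses for stationary processes by estimating minimal distances. \emph{J. Time Ser. Anal.} 32, 2011.
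\bibitem[Diebold and Inoue(2001)]{DI} F. Diebold and A. Inoue. Long memory and regime switching. \emph{J. Econometrics} 105, 2001.
\bibitem[Giraitis et al.(2003)]{GKLT} L. Giraitis, P. Kokoszka, R. Leipus and G. Teyssi\`ere. Rescaled variance and related tests for long memory in volatility and levels. \emph{J. Econometrics} 112, 2003.
\bibitem[Incl\'an and Tiao(1994)]{IT} C. Incl\'an and G. Tiao. Use of cumulative sums of squares for retrospective detection of changes of variance. \emph{J. Amer. Statist. Assoc.} 89, 1994.
\bibitem[Kouamo et al.(2011)]{KMR} O. Kouamo, E. Moulines and F. Roueff. Testing for homogeneity of variance in the wavelet domain. arXiv:1106.1266, 2011.
\bibitem[Lee and Park(2001)]{LP} S. Lee and S. Park. The cusum of squares test for scale changes in infinite order moving average processes. \emph{Scand. J. Statist.} 28, 2001.
\bibitem[Mansanarez et al.(2026)]{MPZ} P. Mansanarez, G. Poly and G. Zheng. Breuer--Major--Donsker invariance principle. arXiv:2607.11469, 2026.
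\bibitem[Mathias(1997)]{Ma} R. Mathias. A bound for the matrix square root with application to eigenvector perturbation. \emph{SIAM J. Matrix Anal. Appl.} 18, 1997.
\bibitem[Mikosch and St\u{a}ric\u{a}(2004)]{MS} T. Mikosch and C. St\u{a}ric\u{a}. Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \emph{Rev. Econ. Statist.} 86, 2004.
\bibitem[Mossel et al.(2010)]{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 2010.
\bibitem[Moulines et al.(2007)]{MRT} E. Moulines, F. Roueff and M. Taqqu. On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. \emph{J. Time Ser. Anal.} 28, 2007.
\bibitem[M\"uller(2007)]{Mu} U. M\"uller. A theory of robust long-run variance estimation. \emph{J. Econometrics} 141, 2007.
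\bibitem[Neufcourt and Viens(2016)]{NV} L. Neufcourt and F. Viens. A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences. arXiv:1603.00365, 2016.
\bibitem[Nourdin and Nualart(2020)]{NN} I. Nourdin and D. Nualart. The functional Breuer--Major theorem. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem[Nourdin and Peccati(2012)]{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem[P\"otscher(2002)]{Po} B. P\"otscher. Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70, 2002.
\bibitem[P\"otscher and Preinerstorfer(2018)]{PP} B. P\"otscher and D. Preinerstorfer. Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} 207, 2018.
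\bibitem[Rotar'(1979)]{Ro} V. Rotar'. Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 1979.
\bibitem[Roueff and Taqqu(2009)]{RT} F. Roueff and M. Taqqu. Asymptotic normality of wavelet estimators of the memory parameter for linear processes. \emph{J. Time Ser. Anal.} 30, 2009.
\bibitem[Taqqu(1975)]{Ta} M. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31, 1975.
\bibitem[Viitasaari(2015)]{Vi} L. Viitasaari. Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences. arXiv:1502.01370, 2015.
\bibitem[Whitcher et al.(2002)]{WBGP} B. Whitcher, S. Byers, P. Guttorp and D. Percival. Testing for homogeneity of variance in time series: long memory, wavelets, and the Nile River. \emph{Water Resour. Res.} 38, 2002.
\end{thebibliography}
\end{document}
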